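# Sharp Guarantees for Hazardous Materials Tolls When Toll Payments Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marcotte, Mercier, Savard and Verter showed that nonnegative tolls can induce a minimum risk routing of hazardous materials when every arc of an uncongested network may be tolled. We extend this result to their general model, in which the regulator also counts the carriers' costs, tolls included. Our tolls use two rates, one per unit of risk and one per unit of length. If no carrier is more risk averse than the regulator, they come within a factor $e/(e-1)$ of the best routing that the regulator could dictate. For any positive weight on costs and any bounded range of carrier preferences, we prove that arbitrary arc tolls have the same worst-case ratio as two-rate tolls. This ratio can be approached in polynomial time, and achieving any smaller approximation factor is NP-hard. We give it in closed form when all carrier preferences lie on one side of the regulator's.

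**Keywords.** Hazardous materials transportation, toll-setting, bilevel programming, approximation threshold.

## Introduction

A truck carrying hazardous materials (*hazmats*) exposes the people along its route to the consequences of an accident. The carrier selects that route, and may weigh exposure against distance differently from the public authority. Tolls give the authority a way to influence the choice. They also burden an industry whose cooperation it needs, so the amounts paid belong in the evaluation of a policy.

Marcotte et al. (2007) captured this trade-off in a bilevel *toll-setting* problem (TS). The regulator minimizes risk plus $\alpha$ times the carriers' costs, which comprise distance and tolls. Each carrier minimizes its own cost plus $\beta$ times its risk. Their Proposition 1 states that, if all arcs may be tolled, some nonnegative tolls induce a minimum risk routing. This settles the case $\alpha=0$. For $\alpha>0$, they propose integer programs and an inverse optimization proxy, without a bound on the loss relative to dictating the routes.

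In this paper, we determine the worst-case loss. The relevant parameter is $\gamma=\alpha\beta$, which equals one when carriers and regulator agree on the trade-off. We show that tolls always come within the factor

$$
\Lambda(\gamma)=
\begin{cases}
\dfrac{e}{e-1+\gamma}, & 0\le\gamma\le 1,\\[2ex]
\dfrac{1}{1-(\gamma-1)\,\gamma^{-\gamma/(\gamma-1)}}, & \gamma>1,
\end{cases}
$$

of the best dictated routing. The bound follows from a family of inequalities that contains the minimum risk result as the case $\alpha=0$.

Our second contribution is a converse for $\alpha>0$, which also covers carriers with different values of $\beta$ in any bounded range. In the worst case, choosing a separate toll for every arc is no better than posting one rate for risk and one for length. The common worst-case ratio is also the threshold for polynomial-time approximation of TS, unless P = NP. For cost-minimizing carriers ($\beta=0$), it equals $e/(e-1)\approx1.582$. By comparison, the proxy has worst-case ratio 2, and road closures have no finite ratio.

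Section 1 reviews related work and Section 2 sets up the model. Section 3 proves the guarantee, and Section 4 shows how to compute the tolls. Section 5 constructs the instances that establish the converse.

## 1 Overview of the Literature

Kara and Verter (2004) formulated the choice of roads to close to hazmats as a bilevel problem. Amaldi et al. (2011) proved NP-hardness when only a given subset of arcs may be closed. After Marcotte et al. (2007) introduced hazmat tolls, Wang et al. (2012) and Esfandeh et al. (2016) added congestion and tolls on regular traffic, and Bianco et al. (2016) addressed risk equity. We know of no earlier approximation guarantee or approximation lower bound for TS with $\alpha>0$.

The minimum risk result rests on a duality argument of Yang and Huang (2004); see also Fleischer et al. (2004). Its closest recent counterpart is due to Griesbach et al. (2025). They show that a price per unit of a flow-independent externality can enforce any feasible budget on that externality, even under congestion. Thus it is already known that tolls proportional to risk suffice when $\alpha=0$. These existence results do not count payments as a loss.

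Cole et al. (2006) do count payments, in a model where the externality is congestion. They compare taxes with arc removal and prove inapproximability results. As in Roughgarden (2006), their reductions make it hard to decide whether an undesirable connection can be cut. We use the same principle, with a gadget based on the disjoint connected subgraphs problem studied by van 't Hof et al. (2009).

For $\gamma\le1$, our constants are familiar from online computation. They are the optimal randomized ratios for ski rental (Karlin et al. (1994)) and for its variant with a residual rent (Lotker et al. (2008a)). The exponential distribution in Lemma 2 comes from that literature, and Lemma 1 resembles the decomposition of multislope instances by Lotker et al. (2008b). We show that these constants govern a network problem in which the regulator knows all the data and controls every arc.

## 2 Mathematical Formulation

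Consider a directed network in which arc $(i,j)$ has length $c_{ij}\ge0$ and risk $\rho_{ij}\ge0$. Shipment $k$ sends $n^k\ge1$ trucks from an origin to a reachable destination, and its carrier has a parameter $\beta^k\ge0$. The regulator has a parameter $\alpha\ge0$. All data are rational. Since TS separates by hazmat type, we work with one type; the upper bounds can be summed over types.

### 2.1 The general toll problem

A *routing* $x$ assigns a simple path $P^k$ to each shipment. Writing $c(P)$, $\rho(P)$ and $t(P)$ for sums along a path, the problem is

$$
\text{(TS)}\qquad \min_{t\ge0,\;x}\ \sum_k n^k\big[\rho(P^k)+\alpha\,(c(P^k)+t(P^k))\big] \tag{1}
$$

$$
\text{s.t.}\quad P^k\in\arg\min_P\ \big[c(P)+t(P)+\beta^k\rho(P)\big]\quad\text{for all }k, \tag{2}
$$

where $P$ ranges over the paths of shipment $k$. When (2) holds, we say that $t$ *induces* $x$ and that each $P^k$ is a *best response*. As in the original model, ties are resolved in the regulator's favor.

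**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $R(x)$ | total risk, $\sum_k n^k\rho(P^k)$ |
| $D(x)$ | weighted distance, $\alpha\sum_k n^kc(P^k)$ |
| $\gamma^k$ | relative risk aversion of carrier $k$, $\alpha\beta^k$ |
| $Z^*$ | value of the best dictated routing, $\min_x\,[R(x)+D(x)]$ |
| $Z_{TS}$ | optimal value of TS |
| $V$ | optimal value of TS restricted to two-rate tolls |

The *cost* of a path is its contribution per truck to (1), namely $w(P)=\rho(P)+\alpha(c(P)+t(P))$. For $\alpha>0$, multiplying (2) by $\alpha$ shows that carrier $k$ minimizes the *price*

$$
w(P)+(\gamma^k-1)\rho(P). \tag{3}
$$

### 2.2 Two-rate tolls

A *two-rate* toll has the form $t_{ij}=\lambda\rho_{ij}+\lambda'c_{ij}$ with $\lambda,\lambda'\ge0$. By definition,

$$
Z^*\le Z_{TS}\le V. \tag{4}
$$

For $\alpha>0$, we describe such a toll by $r=1+\alpha\lambda$ and $s=1+\lambda'$. An induced routing then has value $rR(x)+sD(x)$. The pairs $(r,s)\in[1,\infty)^2$ that induce a given routing form a polyhedron, so $V$ is attained at a vertex of one of finitely many polyhedra.

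### 2.3 Closures and the proxy can be far from optimal

Let $\alpha>0$ and $\beta=0$, and take three nodes. Arc $(1,2)$ has zero length and risk. Arc $(2,3)$ has zero length and risk 1. Arc $(1,3)$ is risk-free, with $\alpha c_{13}=v$.

First send $n$ trucks from 1 to 3, one from 1 to 2 and one from 2 to 3, with $v=1/n$. Neither $(1,2)$ nor $(2,3)$ can be closed, so every closure policy has value $n+1$. A toll of $v/\alpha$ on $(2,3)$ achieves $2+1/n$.

Next send one truck from 1 to 3 and $n\ge2$ trucks on each of the other two trips, with $v=1-1/n$. The proxy of Marcotte et al. (2007) induces a routing of value $Z^*$ with the least possible payments. Here it must set $\alpha(t_{12}+t_{23})\ge v$, which gives a value of at least $2n-1$. Charging nothing gives $n+1$. The limiting ratio 2 is the worst possible for the proxy, since $t=\rho/\alpha$ induces its routing with value $2R+D\le2Z^*$.

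To improve on the factor 2, the regulator must therefore be prepared to give up its preferred routing.

## 3 Mitigating Risk When Toll Payments Count

Fix $\gamma\ge0$ with $\gamma\ne1$, and suppose that every $\gamma^k$ lies in the closed interval with endpoints $\gamma$ and 1. Let $X$ be the attribute that the carriers undervalue and $Y$ the other one:

$$
(X,Y)=(R,D)\ \text{ if }\gamma<1,\qquad (X,Y)=(D,R)\ \text{ if }\gamma>1.
$$

We use the same letters for the per-truck attributes of a path. Put

$$
a=\min\{1,\gamma\},\qquad b=\max\{1,\gamma\},\qquad y_0=a/b,\qquad \kappa(y)=1-a+(b-1)y,
$$

and define, for $y\ge y_0$,

$$
\mu(y)=
\begin{cases}
1-(1-\gamma)\,e^{-(y-\gamma)/(1-\gamma)}, & \gamma<1,\\
1-(1-1/\gamma)\,(\gamma y)^{-1/(\gamma-1)}, & \gamma>1.
\end{cases} \tag{5}
$$

The function $\mu$ increases toward 1, and $\mu'$ decreases from 1 toward 0. Direct calculation gives

$$
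\mu(y_0)=y_0,\qquad \mu+\kappa\mu'=1,\qquad \mu(1)=1/\Lambda(\gamma). \tag{6}
$$

**Theorem 1.** *Let $\alpha\ge0$, and let every $\gamma^k$ lie between $\gamma\neq1$ and 1. Then every routing $x$ satisfies*

$$
\mu(y)\,V\le y\,X(x)+Y(x)\qquad\text{for all }y\ge y_0. \tag{7}
$$

*This remains true if tolls must be proportional to risk when $\gamma<1$, or to length when $\gamma>1$.*

*Proof.* Suppose first that $\alpha=0$, so that $\gamma=0$. There are finitely many paths, so for large $\lambda$ the toll $\lambda\rho$ makes every carrier minimize risk. Hence $V=\min_xR(x)$, and (7) follows from $1-e^{-y}\le y$.

Now let $\alpha>0$. For $p\ge0$, take $(r,s)=(1+p,1)$ if $\gamma<1$ and $(r,s)=(1,1+p)$ if $\gamma>1$. An induced routing has value $(1+p)X+Y$. Let $U\ge V$ be the least value obtained in this way. We prove (7) with $U$ in place of $V$.

By (3), carrier $k$ minimizes $y^kX+Y$, where $y^k=\gamma^k+p$ if $\gamma<1$ and $y^k=(1+p)/\gamma^k$ if $\gamma>1$. Set $y=(a+p)/b$, which ranges over $[y_0,\infty)$. Then

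$$
y\le y^k\le 1+p=y+\kappa(y).
$$

Let $g(y)=\min_x[yX(x)+Y(x)]$, and let $x_y$ attain the minimum. We claim that

$$
U\le(1+p)X(x_y)+Y(x_y)=g(y)+\kappa(y)X(x_y). \tag{8}
$$

Let $P$ be the path of shipment $k$ in $x_y$. If $y^k=y$, then $P$ is a best response. Otherwise, take a best response $Q$ and write $\Delta X=X(Q)-X(P)$ and $\Delta Y=Y(Q)-Y(P)$. We have

$$
y\,\Delta X+\Delta Y\ \ge\ 0\ \ge\ y^k\Delta X+\Delta Y.
$$

Thus $\Delta X\le0$, and so $(1+p)\Delta X+\Delta Y\le0$. Every shipment therefore has a best response that costs no more than its path in $x_y$, which proves (8).

At $p=0$, inequality (8) and $y_0<1$ give

$$
g(y_0)\ge y_0\big[X(x_{y_0})+Y(x_{y_0})\big]\ge y_0U.
$$

The function $g$ is continuous and piecewise linear, and $g'(y)=X(x_y)$ outside finitely many breakpoints. At all other points, (6) and (8) yield

$$
\left(\frac{U-g}{1-\mu}\right)'=\frac{\mu'\,(U-g-\kappa g')}{(1-\mu)^2}\le0.
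$$

The quotient is at most $U$ at $y_0$, and hence everywhere. Rearranging gives $\mu(y)U\le g(y)$. □

**Corollary 1.** *Under the assumptions of Theorem 1, $V\le\Lambda(\gamma)Z^*$. If all $\gamma^k\le1$, then $V\le\frac{e}{e-1}Z^*$, and every routing $x$ satisfies*

$$
V\le R(x)+D(x)+\sqrt{2R(x)D(x)}. \tag{9}
$$

*Proof.* Take $y=1$ in (7). If all $\gamma^k\le1$, we may use $\gamma=0$, which gives $V\le(yR+D)/(1-e^{-y})$ for $y>0$. When $R,D>0$, choose $y=\sqrt{2D/R}$. Since $e^y\ge1+y+y^2/2$, we obtain $V\le R(1+y+y^2/2)$, which is (9). When $D=0$ let $y\to0$, and when $R=0$ let $y\to\infty$. □

At $\alpha=0$, inequality (9) says that nonnegative tolls induce minimum risk, which is the result of Marcotte et al. (2007). When all $\gamma^k\le1$, our tolls also leave risk-free arcs untouched, a property that those authors recommend for acceptance by carriers.

The result for $\alpha=0$ concerns *some* minimum risk routing. On a risk-free triangle with two-way arcs of unit length, no nonnegative tolls induce both $1\to3\to2$ and $1\to2\to3$: adding the two optimality inequalities would give the cycle $2\to3\to2$ a nonpositive length. Feasibility of their inverse optimization problem thus requires a suitable target, such as a shortest minimum risk routing.

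## 4 Solution Methodology

The value of a two-rate toll jumps when a carrier changes route, so rounding the optimal rates could be costly. The loss can be controlled by first raising both rates in nearly the same proportion. This works for arbitrary carrier parameters.

**Proposition 1.** *For $\alpha>0$ and rational $\varepsilon\in(0,1]$, two-rate tolls of value at most $(1+\varepsilon)^3V$ can be found in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* The polyhedra of Section 2.2 are defined by inequalities of polynomial encoding length. Hence some optimal pair $(r,s)$ lies in $[1,M]^2$, for a computable $M$ with $\log M$ polynomial in the input size. Enumerate all pairs of powers of $1+\varepsilon^2/2$ in $[1,3M]$. For each pair, compute best responses by shortest paths, and return the best solution found.

One enumerated pair $(r',s')$ has both $r'/r$ and $s'/s$ in $[1+\varepsilon,\,1+\varepsilon+\varepsilon^2]$. The corresponding path costs $w$ and $w'$ satisfy

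$$
\varepsilon w\le w'-w\le\varepsilon(1+\varepsilon)w.
$$

For a given shipment, let $P$ be its path in the optimal solution at $(r,s)$, and let $Q$ be any best response at $(r',s')$. When the two best-response inequalities are added, the risk terms in (3) cancel, leaving $(w'-w)(Q)\le(w'-w)(P)$. Thus $w(Q)\le(1+\varepsilon)w(P)$ and $w'(Q)\le(1+\varepsilon)^3w(P)$. Summing over trucks completes the proof. □

## 5 Worst-Case Instances

We now turn any instance on which two-rate tolls perform poorly into one on which all tolls perform poorly. We first simplify the carriers' choices. We then embed copies of these choices, at many scales, in two long roads. On most of the resulting road segments, the regulator gains almost nothing from nonuniform tolls. Throughout this section, $\alpha>0$.

### 5.1 Elementary instances

A *risk option* of size $h>0$ is an arc with $\rho=h$ and $c=0$. A *distance option* of size $h>0$ is an arc with $\rho=0$ and $\alpha c=h$. An instance is *elementary* if each shipment has its own origin and destination, joined by a risk option, a distance option, or one of each.

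**Lemma 1.** *For every instance $I$ with $Z^*(I)>0$, there is an elementary instance $J$, using only carrier parameters of $I$, with $Z^*(J)=Z^*(I)$ and $V(J)\ge V(I)$.*

*Proof.* Fix a shipment. Let $(R_0,D_0),\dots,(R_q,D_q)$ be the vertices of

$$
\operatorname{conv}\{(\rho(P),\alpha c(P)):P\text{ a path of the shipment}\}+\mathbb R^2_+,
$$

in order of increasing risk. Replace the shipment by the following pieces, each with the same number of trucks and the same carrier parameter:

- one piece with only a risk option of size $R_0$, omitted if $R_0=0$;
- one piece with only a distance option of size $D_q$, omitted if $D_q=0$;
- for $j=1,\dots,q$, a piece with a risk option of size $R_j-R_{j-1}$ and a distance option of size $D_{j-1}-D_j$.

The ratios $(D_{j-1}-D_j)/(R_j-R_{j-1})$ decrease strictly. Give risk a nonnegative weight and distance a positive weight, and let each piece take an option of least weight. The two-option pieces that take risk then form an initial segment $1,\dots,j$, possibly empty. All the choices add up to $(R_j,D_j)$, which corresponds to a path of least weight in $I$.

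With unit weights, this gives $Z^*(J)=Z^*(I)$. With weights $r+\gamma^k-1$ and $s$, it shows that any value achieved by $(r,s)$ in $J$ is also achieved in $I$. □

The next lemma shows that Theorem 1 is sharp for two-rate tolls. It uses the notation of Section 3.

**Lemma 2.** *Let $\gamma\neq1$ be a nonnegative rational and let $\eta\in(0,1)$. There is an elementary instance with $n$ one-truck shipments, all with $\gamma^k=\gamma$, such that*

$$
V\ge(1-\eta)n\qquad\text{and}\qquad \min_x\,[yX(x)+Y(x)]\le(\mu(y)+2\eta)n\quad\text{for all }y\ge y_0.
$$

*Proof.* Consider a shipment with an $X$-option of size 1 and a $Y$-option of size $v$. Let the rates on $X$ and $Y$ be $1+p$ and $1+q$, with $p,q\ge0$. The prices of the options are $a+p$ and $(b+q)v$. Put $y=(a+p)/b$. If $v>y$, the carrier takes the $X$-option, at cost $1+p=y+\kappa(y)$. If $v\le y$, both options cost at least $v$. The cost is therefore at least

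$$
\varphi_y(v)=\min\{v,y\}+\kappa(y)\,\mathbf 1\{v>y\},
$$

which is nondecreasing in $v$.

Let $v\ge y_0$ be random, with $\Pr(v>y)=\mu'(y)$. By (6), $\mathbb E\min\{v,y\}=\mu(y)$ and $\mathbb E\varphi_y(v)=1$. Choose $M\ge1$ with $\mu(M)\ge1-\eta$, and let $\bar v=\min\{v,M\}$. Then $\mathbb E\varphi_y(\bar v)$ equals 1 for $y<M$ and $\mu(M)$ for $y\ge M$.

Let $Q$ be the quantile function of $\bar v$, and take $n\ge M/\eta$. Give shipment $i$ a positive rational size $v_i\in[Q(i/n),Q(i/n)+\eta]$. Comparing integrals of monotone functions with their upper Riemann sums gives, for every $y\ge y_0$,

$$
\frac1n\sum_i\varphi_y(v_i)\ge\mathbb E\varphi_y(\bar v)\ge1-\eta,\qquad
\frac1n\sum_i\min\{v_i,y\}\le\mu(y)+\frac Mn+\eta.
$$

These are the required bounds. □

We also need to know that nearly constant rates are little better than constant ones. Let $J$ be a nonempty elementary instance, scaled so that its sizes belong to $\{1,\dots,m\}$ with $m\ge2$. A *profile* consists of numbers $r_1,\dots,r_m,s_1,\dots,s_m\ge1$. It assigns cost $r_1+\dots+r_h$ to a risk option of size $h$, and cost $s_1+\dots+s_h$ to a distance option of size $h$. Prices are given by (3). The *defect* of the profile is $\delta(r)+\delta(s)$, where

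$$
\delta(r)=\frac1m\sum_{i=1}^m\frac1{r_i}-\frac{m}{r_1+\dots+r_m}\ \ge0.
$$

**Lemma 3.** *For every $\varepsilon\in(0,1)$, there is an $\eta>0$ with the following property. If a profile has defect at most $\eta$, and every shipment of $J$ takes an option priced within $\eta$ of its cheapest one, then the total cost is at least $(1-\varepsilon)V(J)$.*

*Proof.* Suppose that there are counterexamples with $\eta\to0$. Pass to a subsequence along which the choices are fixed and all $1/r_i$ and $1/s_i$ converge. As a function of the reciprocals, $\delta$ is the arithmetic mean minus the harmonic mean. It extends continuously to $[0,1]^m$, where it vanishes only if all coordinates agree. Hence the $r_i$ have a common limit $\bar r\in[1,\infty]$, and the $s_i$ have a common limit $\bar s\in[1,\infty]$.

If both limits are finite, the rates $(\bar r,\bar s)$ induce the fixed choices with value at most $(1-\varepsilon)V(J)$. This contradicts the definition of $V(J)$, which is positive.

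If $\bar r=\infty$, the bound on total cost forces every shipment to take a distance option, and forces $\bar s<\infty$. For a large finite $r$, the rates $(r,\bar s)$ induce these choices at their limiting cost, giving the same contradiction. The case $\bar s=\infty$ is symmetric. □

### 5.2 A switch

In SET SPLITTING, we are given a nonempty family of nonempty subsets of a finite set $E$. The family is *splittable* if $E$ has a partition $(E_1,E_2)$ such that each member meets both parts. Deciding this is NP-complete (Garey and Johnson (1979), problem SP4).

Given a family, a *switch* from node $u$ to node $u'$ has a new node for each $z\in E$, and two new nodes $S^+,S^-$ for each member $S$. Its arcs are

$$
(u,z),\ (z,u')\quad\text{for }z\in E,\qquad\qquad (z,S^+),\ (S^-,z)\quad\text{for }z\in S,
$$

all with zero length and risk. For each $S$, we add two *guard* shipments of $W$ trucks, one from $u$ to $S^+$ and one from $S^-$ to $u'$. No other arcs touch the new nodes, so guards can use only paths of the form $u,z,S^+$ and $S^-,z,u'$.

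**Lemma 4.** *If the family is splittable, arcs can be removed so that every guard retains a path while the switch has no path from $u$ to $u'$. Otherwise, for any tolls and guard paths, the switch has a path from $u$ to $u'$ whose price is at most $1/W$ times the total cost of its guards.*

*Proof.* Given a splitting, keep the arcs $(u,z)$ and $(z,S^+)$ for $z\in E_1$, and the arcs $(S^-,z)$ and $(z,u')$ for $z\in E_2$.

For the second statement, let $E_1$ and $E_2$ be the sets of elements visited by the two kinds of guards. Both meet every member of the family. As there is no splitting, they share an element $z$. The arcs $(u,z)$ and $(z,u')$ are then each used by at least $W$ guard trucks. Price equals cost on these arcs, which gives the bound. □

### 5.3 From two rates to arbitrary tolls

**Proposition 2.** *Fix a nonempty elementary instance $J$ with integer sizes and a rational $\varepsilon\in(0,1)$. There are a constant $T>0$ and a polynomial-time map from set families to TS instances $I'$ with the following properties. The network is acyclic, its lengths are positive, and only carrier parameters of $J$ occur. Moreover:*

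*(i) For every routing $x$ of $J$, the instance $I'$ has a routing $x'$ with $R(x')=TR(x)$ and $D(x')\le T(D(x)+\varepsilon)$.*

*(ii) If the family is splittable, then $Z_{TS}(I')\le T(Z^*(J)+\varepsilon)$.*

*(iii) If it is not, then $Z_{TS}(I')\ge(1-\varepsilon)^2\,T\,V(J)$.*

*Proof.* Let $m\ge2$ bound the sizes in $J$, and take $\eta$ from Lemma 3. Choose an integer $L\ge2/(\varepsilon\eta)$, put $T=Lm^{L-1}$, and choose an integer $W\ge2TV(J)/\eta$. None of these depends on the family.

*Construction.* Take two disjoint directed paths of $m^L$ arcs each. Arcs of the *risk chain* have $\rho=1$ and $c=0$. Arcs of the *distance chain* have $\rho=0$ and $\alpha c=1$. For $\ell=0,\dots,L$, partition the arc positions into consecutive *blocks* of level $\ell$, each containing $m^\ell$ positions. A block of level $\ell\ge1$ has $m$ children of level $\ell-1$, and we give it weight $m^{\ell-1}$. Each of these $L$ levels has total weight $m^{L-1}$, so the weights sum to $T$.

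For each block of level $\ell\ge1$, make a copy of every shipment of $J$, with a new origin and destination. For each of its options, of size $h$ say, add two switches. The first leads from the origin to the start of the block on the corresponding chain. The second leads from the node $hm^{\ell-1}$ arcs further along to the destination. Guards receive any carrier parameter occurring in $J$.

The network is acyclic. A copy can reach its destination only through its own switches, so each of its paths realizes one of its options, scaled by the weight of the block.

Finally, add a rational $\sigma>0$ to every length. Choose it so that $\alpha\sigma$, times the number of arcs, times the total number of trucks, equals $\varepsilon T$. There are constantly many switches, so the construction takes polynomial time.

*Proof of (i) and (ii).* Let every copy follow the option prescribed by $x$, and route the guards arbitrarily. This proves (i), whichever paths are used within the switches. If the family is splittable, take $x$ attaining $Z^*(J)$. Apply Lemma 4 to the first switch of each unwanted option, and place prohibitive tolls on the arcs to be removed. Leave all other arcs free. Each copy then follows its prescribed option and nobody pays a toll, which proves (ii).

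*Proof of (iii).* Lengths and tolls enter (1) and (2) only through their sum. We may thus regard $\sigma$ as part of the toll, and prove the bound for $\sigma=0$.

Consider a feasible solution of value at most $TV(J)$; any other already satisfies the bound. By Lemma 4, every switch can be crossed at a price of at most $\eta/2$. Each copy therefore takes an option whose price along the chain is within $\eta$ of its cheapest.

For a block $B$, let $r(B)\ge1$ and $s(B)\ge1$ be the average arc costs over its positions on the two chains. If $B$ has level $\ell\ge1$, the averages of its children form a profile. The chain costs and prices for its copies are $m^{\ell-1}\ge1$ times those of this profile. If the defect is at most $\eta$, Lemma 3 shows that these copies cost at least $m^{\ell-1}(1-\varepsilon)V(J)$ in total.

A standard energy increment argument bounds the weight of the remaining blocks. Let $F_\ell\in(0,2]$ be the mean of $1/r(B)+1/s(B)$ over the blocks of level $\ell$. The mean defect at level $\ell\ge1$ is $F_{\ell-1}-F_\ell$. The weighted mean defect over all these levels is therefore

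$$
\frac{F_0-F_L}{L}\le\frac2L\le\varepsilon\eta.
$$

Defects are nonnegative, so blocks of defect greater than $\eta$ have total weight at most $\varepsilon T$. The other blocks contribute at least $(1-\varepsilon)^2TV(J)$. □

### 5.4 The exact threshold

The preceding results combine as follows.

**Theorem 2.** *Fix rationals $\alpha>0$ and $0\le\gamma_-\le\gamma_+$. Consider the instances with $Z^*>0$ and all $\gamma^k\in[\gamma_-,\gamma_+]$, and let $\Gamma$ be the supremum of $V/Z^*$ over them.*

*(a) If $\gamma_+\le1$, then $\Gamma=\Lambda(\gamma_-)$. If $\gamma_-\ge1$, then $\Gamma=\Lambda(\gamma_+)$. Otherwise,*

$$
\max\{\Lambda(\gamma_-),\Lambda(\gamma_+)\}\le\Gamma\le(2-\gamma_-)\,\Lambda(1+\gamma_+-\gamma_-).
$$

*(b) The supremum of $Z_{TS}/Z^*$ also equals $\Gamma$.*

*(c) For every $\varepsilon>0$, TS has a polynomial-time $(\Gamma+\varepsilon)$-approximation algorithm. Approximating it within any constant $\Gamma'$ with $1\le\Gamma'<\Gamma$ is NP-hard.*

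*(d) For every nonnegative rational $\gamma\ne1$ and every $y\ge y_0$, the coefficient $\mu(y)$ in (7) cannot be increased, even if all $\gamma^k=\gamma$ and $V$ is replaced by $Z_{TS}$.*

*The lower bounds in (b)–(d) hold on acyclic networks with positive lengths.*

*Proof.* (a) If all $\gamma^k=1$, zero tolls achieve $Z^*$. In the other cases, Lemma 2 at $y=1$ gives the lower bounds, and Corollary 1 gives the upper bounds when the interval lies on one side of 1.

For the last upper bound, form an auxiliary instance with parameters $\gamma^k+1-\gamma_-\ge1$. Theorem 1 provides rates $(1,s)$ and an induced routing with $R+sD\le\Lambda(1+\gamma_+-\gamma_-)Z^*$. In the original instance, the rates $(2-\gamma_-,s)$ produce the same prices. They induce the same routing, with value $(2-\gamma_-)R+sD\le(2-\gamma_-)(R+sD)$.

(b) and (c). The upper bounds follow from (4) and Proposition 1. If $\Gamma=1$, nothing remains to prove. Otherwise, let $1\le\Gamma'<\Gamma$. By Lemma 1 and scaling, there is an elementary instance $J$ with integer sizes and $V(J)>\Gamma'Z^*(J)$. Choose a rational $\varepsilon\in(0,1)$ such that

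$$
(1-\varepsilon)^2V(J)>\Gamma'\,(Z^*(J)+\varepsilon).
$$

Apply Proposition 2 and put $H=T(Z^*(J)+\varepsilon)$. We always have $Z^*(I')\le H$. An unsplittable family gives $Z_{TS}(I')>\Gamma'H$, which proves (b). A splittable family gives $Z_{TS}(I')\le H$. A $\Gamma'$-approximation algorithm would therefore decide SET SPLITTING, which proves (c).

(d) Scale the instance of Lemma 2 to integer sizes, and apply Proposition 2 with an unsplittable family. By (i) and (iii), the resulting instance has a routing for which $(yX+Y)/Z_{TS}$ is at most

$$
\frac{\mu(y)+2\eta+\varepsilon\max\{1,y\}}{(1-\varepsilon)^2(1-\eta)}.
$$

This tends to $\mu(y)$ as $\varepsilon,\eta\to0$. □

## Conclusion

We have extended the minimum risk result of Marcotte et al. (2007) to a regulator who counts the tolls paid. Two network-wide rates give the best worst-case guarantee available to any nonnegative arc tolls. Unless P = NP, no polynomial-time method has a smaller worst-case approximation factor. For cost-minimizing carriers and any $\alpha>0$, the factor is $e/(e-1)$, and a single charge per unit of risk suffices.

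When carriers lie on both sides of the regulator's trade-off, Theorem 2 identifies the threshold and bounds it, but we have no closed form. Our worst-case networks also use one-way roads and heavy local shipments. Better guarantees may hold for more structured networks and demands.
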